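\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\EE}{\mathscr E}
\newcommand{\D}{\mathscr D}
\newcommand{\FC}{\mathcal FC^1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf The Best Super Poincar\'e Rate over All Finite-Trace Dirichlet Forms for the Infinite-Dimensional Dirichlet Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the infinite-dimensional Dirichlet distribution with summable parameters $\alpha_i$, we determine how small weighting can make the rate $\beta(r)$ in the super Poincar\'e inequality. We prove a lower bound for every conservative symmetric Dirichlet form in which the coordinates have finite total energy. The Fleming--Viot form, multiplied by one integrable function, attains this bound up to replacing $r$ by $r^{1+o(1)}$. For $\alpha_i=i^{-a}$ with $a>1$, the best rate in this class satisfies
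$$\log\beta(r)\sim\frac{\log^2(1/r)}{8(a-1)\log\log(1/r)},\qquad r\downarrow0 .$$
\end{abstract}

\section{Introduction}

Let $\alpha_1\ge\alpha_2\ge\cdots>0$ and $\alpha_\infty>0$, with $\theta:=\alpha_\infty+\sum_{i\ge1}\alpha_i<\infty$. Take independent Gamma variables $Y_1,Y_2,\dots,Y_\infty$ with these shape parameters and unit scale, and let $Y$ be their sum. The infinite-dimensional Dirichlet distribution $\mu$ is the law of $(Y_i/Y)_{i\ge1}$ on
$$\Delta:=\Big\{x\in[0,1]^{\mathbb N}:\ |x|_1:=\sum_{i\ge1}x_i\le1\Big\},$$
which carries the $\ell^1$-metric. It models allele frequencies with countably many types. We put $x_\infty:=1-|x|_1$ and write $\FC$ for the $C^1$ functions of finitely many coordinates. For a measurable weight $W\ge0$ we consider two forms on $\FC$.
\begin{enumerate}
\item[(1)] The first type:
$$\EE_1^W(f,f):=\mu(WQ_1(f)),\qquad Q_1(f):=x_\infty\sum_ix_i(\partial_if)^2 .$$
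\item[(2)] The second, or Fleming--Viot, type:
$$\EE_2^W(f,f):=\mu(WQ_2(f)),\qquad Q_2(f):=\sum_{i,j}x_i(\delta_{ij}-x_j)\partial_if\,\partial_jf .$$
\end{enumerate}
Note that $Q_1(f)\le Q_2(f)\le|\nabla f|^2:=\sum_i(\partial_if)^2$. For any form $\EE$, let $\beta_\EE(r)\in[0,\infty]$ be the least constant in the super Poincar\'e inequality of \cite{W00},
$$\mu(f^2)\le r\EE(f,f)+\beta_\EE(r)\mu(|f|)^2,\qquad f\in\FC .$$

For $W=1$, the Poincar\'e inequality is due to Feng, Miclo and Wang \cite{FMW} for the first type and to Stannat \cite{S} for the second. Stannat also showed that the log-Sobolev inequality fails. Wang and Zhang \cite{WZ} obtained polynomial rates in finite dimensions, and observed that neither infinite-dimensional form satisfies a super Poincar\'e inequality. For the related Gamma measure, Wang \cite{W18} showed that this failure persists for a class of locally bounded state-dependent weights. Positive results for other dynamics and related measures appear in \cite{FW07,FW14,Sh}.

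In \cite{Z}, Zhang proposed to recover the inequality by inserting constants $1\le\gamma_i\to\infty$ into both forms. The first one becomes
\begin{equation}\label{zh}
\widetilde\EE(f,f):=\mu\Big(x_\infty\sum_i\gamma_ix_i(\partial_if)^2\Big).
\end{equation}
The rates given there have the shape $c_nr^{-d_n}$, where $n=n(r)\to\infty$ and $c_n$ is unspecified, and no lower bound is given. We ask what the best rate is that any weighting can produce.

Since enlarging a form can only help, the question needs a normalization. We use
$$\tr\EE:=\sum_i\EE(x_i,x_i)<\infty .$$
For \eqref{zh} this condition turns out to be equivalent to quasi-regularity, the property that associates a Markov process on $\Delta$ with the form. In finite dimensions, Cui, Tong and Zahm \cite{CTZ} optimize the Poincar\'e constant under the same normalization, and \cite{L} does so under $L^p$ constraints. We also treat weights $W\in L^p(\mu)$, for a fixed $p\in[1,\infty)$.

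The answer involves the elementary symmetric functions of the parameters. For finite $A\subset\mathbb N$ let $\alpha^A:=\prod_{i\in A}\alpha_i$. For $k\ge1$, $h\in\mathbb R$ and $s>0$ put
\begin{align*}
\sigma_k&:=\sum_{|A|=k}\alpha^A,&\ell_k(s)&:=\frac s2+\frac1{2p}\log(s^k\sigma_k),\\
\sigma_k(h)&:=\sum_{|A|=k,\ \alpha^A\le e^{-h}}\alpha^A,&\ell_{k,h}(s)&:=\frac s2+\frac1{2p}\log(s^k\sigma_k(h)),
\end{align*}
and $\sigma_0:=1$. Call $(k,h)$ \emph{admissible} at $s$ if $\ell_{k,h}(s)\ge0$. For large $s$ define
$$\Lambda_p(s):=\sup_{(k,h)\text{ admissible}}\{h+k\ell_{k,h}(s)\},\qquad\Phi_p(s):=\max_{k\ge1}k\ell_k(s).$$

Our main result is that the least possible $\log\beta_\EE(r)$ is $\Lambda_p((1+o(1))\log\frac1r)$. For $p=1$ the lower bound holds for every conservative symmetric Dirichlet form of finite trace, local or not. For general $p$ it holds for every form dominated by $\mu(W|\nabla f|^2)$ with $W\in L^p(\mu)$. It is attained by $\EE_2^W$ for a single scalar weight $W\in L^p(\mu)$, for which we claim no regularity beyond measurability. Under the condition
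\begin{equation}\label{H}
\sum_i\alpha_i^{1-\kappa}<\infty\quad\text{for some }\kappa\in(0,1),
\end{equation}
the optimum is asymptotic to $\Phi_p(\log\frac1r)$. For $\alpha_i=i^{-a}$ and $p=1$ this is the formula in the abstract. In the same example, every form \eqref{zh} of finite trace has $\log\beta(r)\ge cr^{-1/a}$ for small $r$.

Section 2 studies $\Lambda_p$ and constructs test functions and partitions adapted to $\mu$. Section 3 proves the lower bound. Section 4 attains it with the second type, and also treats heat kernels and the log-Sobolev inequality. Section 5 finds, under \eqref{H}, the optimum for the first type with $W\in L^p(\mu)$, which is larger exactly when $\alpha_\infty<p$. It ends with the forms \eqref{zh}. Disjointly supported test functions (see \cite{GNY}) and adaptive partitions (see \cite{BS}) are classical devices, and stick-breaking was used for functional inequalities in \cite{FW07,FW14}.

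\section{Properties of the Dirichlet distribution}

Constants $c,C>0$ may depend on the parameters of $\mu$, on $p$, and on quantities declared fixed. They never depend on $s,k,h,\ell,b$ or on a coordinate index. Fix a smooth even function $\psi$ with $0\le\psi\le1$ and $|\psi'|\le3$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$.

\begin{lem}\label{rate}
Fix $R,\delta>0$. The following hold as $s\to\infty$.
\begin{enumerate}
\item[(1)] $\sum_k(Rs)^k\sigma_k=e^{o(s)}$, and eventually $\sum_{k>\delta s}(Rs)^k\sigma_k\le e^{-Rs}$. In particular $k=o(s)$ uniformly over admissible pairs.
\item[(2)] $\Lambda_p$ and $\Phi_p$ are finite and nondecreasing, $\Phi_p(s)/s\to\infty$, and eventually $\Phi_p(s)\le s^2$.
\item[(3)] Eventually $\Lambda_p(s)+Rs\le\Lambda_p((1+\delta)s)$.
\item[(4)] $\Phi_p(s')\sim\Phi_p(s)$ if $s'\sim s$. Deleting $\alpha_1$ from the sequence changes $\Phi_p$ by a factor $1+o(1)$.
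\item[(5)] Under \eqref{H}, $\Lambda_p(s)\sim\Phi_p(s)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By dominated convergence, $\sum_ku^k\sigma_k=\prod_i(1+u\alpha_i)=e^{o(u)}$. Use this with $u=Rs$ and with $u=Rse^{(R+1)/\delta}$. An admissible pair has $s^k\sigma_k\ge e^{-ps}$, which gives the last claim.

(2) By (1), eventually $\ell_k(s)\le s$ for all $k$, and admissible pairs have $k\le s$. Moreover $\sigma_k(h)\to0$ as $h\to\infty$, and $\ell_k(s)\sim s/2$ for each fixed $k$. Together with the monotonicity of $\ell_k$ and $\ell_{k,h}$ in $s$, these facts give all the claims.

(3) Fix an integer $n>2R/\delta$ and let $(k,h)$ be admissible at $s$. Replacing $s$ by $(1+\delta)s$ increases $\ell_{k,h}$ by at least $\delta s/2$, which suffices if $k\ge n$. If $k<n$, add to each $k$-set $A$ the $n$ smallest integers outside it. These lie in $\{1,\dots,2n\}$. So the map is at most $4^n$-to-one, and it changes $\alpha^A$ by a factor in $[c,1/c]$. Hence $\sigma_{k+n}(h+\log c)\ge c4^{-n}\sigma_k(h)$. The pair $(k+n,h+\log c)$ is then admissible at $(1+\delta)s$ and gains at least $n\delta s/2-C$.

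(4) Fix $t'>t>1$ and let $k$ be a maximizer for $\Phi_p(ts)$. By (1) and (2), $k\to\infty$ and $k=o(s)$. By Newton's inequalities $j\mapsto\log(s^j\sigma_j)$ is concave, and it vanishes at $0$. For $j=\lfloor k/t'\rfloor$ and large $s$ it follows that
$$\ell_j(s)\ge\frac jk\Big(\frac{t's}2+\frac1{2p}\log(s^k\sigma_k)\Big)\ge\frac jk\,\ell_k(ts).$$
Thus $\limsup\Phi_p(ts)/\Phi_p(s)\le t^2$, which proves the first claim. Now mark by a prime the quantities with $\alpha_1$ deleted. From $\sigma_k=\sigma'_k+\alpha_1\sigma'_{k-1}$ we get
$$\Phi_p'(s)\le\Phi_p(s)\le\tfrac k{k-1}\,\Phi'_p\big(s+\log(1+s\alpha_1)\big),$$
where $k\to\infty$ is a maximizer for $\Phi_p(s)$. This proves the second claim.

(5) Put $h_0:=-\sum_i\log^+\alpha_i$. Then $\sigma_k(h_0)=\sigma_k$, so $\Lambda_p\ge\Phi_p+h_0$. Under \eqref{H},
\begin{equation}\label{label}
\sum_ku^k\sigma_k(h)\le e^{-\kappa h}\prod_i(1+u\alpha_i^{1-\kappa})\le e^{-\kappa h+Cu},\qquad u>0 .
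\end{equation}
So admissible pairs have $h\le Cs$, and $\Lambda_p(s)\le\Phi_p(s)+Cs$. Now use (2).
\end{proof}

\begin{exa}\label{exa}
(a) If $\alpha_i=i^{-a+o(1)}$ with $a>1$, then
$$\Phi_p(s)\sim\frac{p\,s^2}{8(a-1)\log s}.$$
Indeed $\alpha_1\cdots\alpha_k\le\sigma_k\le((\sum_i\alpha_i^q)^k/k!)^{1/q}$ for every $q\in(1/a,1]$, so $\log\sigma_k\sim-ak\log k$. Indices $k\le s/\log^2s$ contribute at most $s^2/\log^2s$. For $s/\log^2s\le k\le s$ we have $k\ell_k(s)=\frac k2\big(s-\frac{a-1+o(1)}pk\log s\big)$, and we maximize in $k$.

(b) If $\alpha_i\asymp i^{-1}(\log(i+1))^{-1-a}$ with $a>0$, then $\log\Lambda_p(s)\sim ps/a$. Here $\sigma_1(h)\asymp h^{-a}$ for large $h$, so $k=1$ gives the lower bound. The upper bound follows from $\sigma_k(h)\le\sigma_1(h/k)\sigma_{k-1}$ and Lemma \ref{rate}(1).
\end{exa}

The test functions for the lower bounds live where exactly $k$ coordinates are not very small.

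\begin{lem}\label{test}
Fix $\delta\in(0,1)$ and a function $k_0(s)=o(s)$. For all large $s$ the following holds. Given $1\le k\le k_0(s)$, $h\in\mathbb R$ and $\ell\ge0$, put $m:=s^k\sigma_k(h)$. There is a finite family $\mathcal T$ of smooth functions $f:\mathbb R^d\to[0,1]$ of the first $d$ coordinates, with disjoint sets $\{f\ne0\}$, such that
$$|\nabla f|\le e^{\ell+\delta s},\qquad\mu(f\ne0)\le\tfrac12e^{-h-k\ell},$$
$$e^{-\delta s}m\le\sum_{f\in\mathcal T}\mu(f^2)\le\sum_{f\in\mathcal T}\mu(f\ne0)\le Cm .$$
\end{lem}

\begin{proof}
Let $\delta':=\delta/(3+2\theta)$, $\eta:=e^{-\delta's}$ and $\rho:=\eta^2e^{-\ell}$. Choose a finite family $\mathcal A$ of $k$-sets with $\alpha^A\le e^{-h}$ and $\sum_{A\in\mathcal A}s^k\alpha^A\ge m/2$. Take $d$ such that all of them lie in $\{1,\dots,d\}$. Starting at $\eta$, cover $[\eta,\sqrt\eta]$ by consecutive intervals of length $\rho$, with union $J\subset[\eta,2\sqrt\eta]$. For each $A\in\mathcal A$ and each choice of midpoints $(z_i)_{i\in A}$ of these intervals, let
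$$f(x):=\prod_{i\in A}\psi\Big(\frac{2(x_i-z_i)}\rho\Big)\cdot\psi\bigg(\frac1\eta\Big(\sum_{j\le d,\,j\notin A}x_j^2\Big)^{1/2}\bigg).$$
If $f(x)\ne0$, then $A=\{j\le d:x_j>\eta\}$ and $x$ determines the $z_i$. So the sets $\{f\ne0\}$ are disjoint. Also $|\nabla f|^2\le45k/\rho^2$, which gives the gradient bound.

With $\theta_A:=\theta-\sum_{i\in A}\alpha_i\in[\alpha_\infty,\theta]$, the vector $(x_i)_{i\in A}$ has density
$$\frac{\Gamma(\theta)\,\alpha^A}{\Gamma(\theta_A)\prod_{i\in A}\Gamma(1+\alpha_i)}\prod_{i\in A}x_i^{\alpha_i-1}\Big(1-\sum_{i\in A}x_i\Big)^{\theta_A-1}.$$
We have $\sum_i|\log\Gamma(1+\alpha_i)|<\infty$, and $2k\sqrt\eta\le\frac12$ for large $s$. So on $J^A$ the density lies between $c\eta^\theta\alpha^A\prod x_i^{-1}$ and $C\alpha^A\prod x_i^{-1}$. Since $\delta's/2\le\int_Jdu/u\le s$, we obtain
$$\mu(f\ne0)\le C\alpha^A(\rho/\eta)^k\le C\eta e^{-h-k\ell},\qquad\sum_f\mu(f\ne0)\le Cm .$$

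The ratio $\sum_{j\notin A}x_j/(1-\sum_{i\in A}x_i)$ is independent of $(x_i)_{i\in A}$ and is at most $|x|_1$. Hence, given $(x_i)_{i\in A}$, the event $\sum_{j\notin A}x_j\le\eta/2$ has probability at least $\mu(|x|_1\le\eta/2)\ge c\eta^\theta$. On this event $f=1$ if every $x_i$, $i\in A$, lies in the middle half of its interval. The middle half carries at least a quarter of the interval's $du/u$-mass. Therefore
$$\sum_f\mu(f^2)\ge c\eta^{2\theta}(\delta'/8)^km\ge e^{-\delta s}m$$
for large $s$, because $k=o(s)$.
\end{proof}

For the upper bounds we change coordinates. Let $S_j:=1-x_1-\dots-x_j$ and $a_j:=\alpha_\infty+\sum_{i>j}\alpha_i$. The variables $v_j:=x_j/S_{j-1}$ are independent, with the Beta$(\alpha_j,a_j)$ densities $\phi_j$. Hence the variables $t_j:=\int_{v_j}^1\phi_j$ are independent and uniform, and we identify $\mu$ with Lebesgue measure on the cube of all $t=(t_j)$. Put
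$$g_j(t_j):=\frac1{\phi_j(v_j)\sqrt{v_j(1-v_j)}},\qquad j_0:=\#\{j:\alpha_j>\tfrac18\},\qquad\zeta:=1\wedge\frac1{2\theta}.$$

\begin{lem}\label{coord}
For $f\in\FC$,
\begin{equation}\label{grad}
\sum_jg_j(t_j)^{-2}(\partial_{t_j}f)^2\le Q_2(f).
\end{equation}
There is a constant $K\ge1$ such that, for $u\in(0,1)$,
\begin{align}
g_j(u)&\le C\,(u\wedge(1-u))^{\zeta-1},&&j\le j_0,\label{g1}\\
u^2g_j(u)^2&\le Ce^{-u/(K\alpha_j)},&&j>j_0.\label{g2}
\end{align}
\end{lem}

\begin{proof}
Let $\xi$ be a random index with $\mathbb P(\xi=i)=x_i$ for $i\in\mathbb N\cup\{\infty\}$. Put $Z:=\partial_\xi f$, with $\partial_\infty f:=0$, and $d_j:=\partial_jf-\mathbb E[Z\mid\xi>j]$. The chain rule gives $\partial_{v_j}f=S_{j-1}d_j$. Revealing in turn whether $\xi=1,2,\dots$ gives
$$Q_2(f)=\operatorname{Var}Z=\sum_jS_{j-1}v_j(1-v_j)d_j^2\ge\sum_jv_j(1-v_j)(\partial_{v_j}f)^2,$$
which is \eqref{grad}.

For fixed $j$ we have $ug_j(u)\asymp u^{1/(2a_j)}$ as $u\to0$, and $(1-u)g_j(u)\asymp(1-u)^{1/(2\alpha_j)}$ as $u\to1$. This gives \eqref{g1}.

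Since $a_j\in[\alpha_\infty,\theta]$, uniformly in $j$ we have
$$\int_v^1y^{\alpha_j-1}(1-y)^{a_j-1}dy\le C(1-v)^{a_j}\log(e/v),$$
and the normalizing factor of $\phi_j$ is at most $C\alpha_j$. So for $u=\int_v^1\phi_j$ and $j>j_0$,
$$ug_j(u)\le Cv^{1/2-\alpha_j}\log(e/v)\le Cv^{1/4},\qquad u\le C\alpha_j\log(e/v).$$
These two bounds give \eqref{g2}.
\end{proof}

The next proposition is the main construction. It cuts $\Delta$ into cells, none of very small measure, whose Poincar\'e weights are small where few coordinates are active. In it $A=A(x)$ is the set of active coordinates, $N:=|A|$, and $H:=\log(1/\alpha^A)$.

\begin{prp}\label{part}
Fix $R\ge1$. For all $s\ge1$ and $b\ge0$ there are a random finite set $A$, an event $\Omega$, a finite partition $\mathcal B$ of $\Delta$, a function $\rho$ with values in $(0,1]$ that is constant on each cell, and a function $0<w\le C$, with the following properties up to null sets.
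\begin{enumerate}
\item[(1)] $\mu(\Omega^c)\le e^{-Rs}$, and $\mu(A=A_0)\le(Cs)^{|A_0|}\alpha^{A_0}$ for every finite $A_0$.
\item[(2)] Each $B\in\mathcal B$ has $\mu(B)\ge e^{-b-Cs}$, and
$$\int_Bf^2d\mu\le\int_BwQ_2(f)\,d\mu+\frac1{\mu(B)}\Big(\int_Bf\,d\mu\Big)^2,\qquad f\in\FC .$$
\item[(3)] On $\Omega\cap\{H\le b\}$ we have $w\le C\rho^2$ and $\rho\le e^{-Rs}+2\cdot1_{\{N\ge1\}}e^{-(b-H)/N}$.
\end{enumerate}
\end{prp}

\begin{proof}
\emph{Step 1: active coordinates.} For $j>j_0$ let $q_j:=2KRs\alpha_j$ if this number is at most $\frac12$, and $q_j:=1$ otherwise. The $q_j$ are nonincreasing, and $\alpha_j\le q_j\le Cs\alpha_j$. Define $G_j:=0$ if $t_j>q_j$, and $G_j:=n\ge1$ if $2^{-n}q_j<t_j\le2^{1-n}q_j$. The set $A:=\{j>j_0:G_j\ge1\}$ is almost surely finite and satisfies the bound in (1).

By independence, $\mu(\exp(\frac12\sum_jG_j))\le\prod_j(1+Cq_j)\le e^{Cs}$. So $\Omega:=\{\sum_jG_j\le C_1s\}$ satisfies (1) for a suitable $C_1$. The level set of $G=(G_j)$ through $t$ has measure
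$$\pi(t)=\prod_{j\in A}q_j2^{-G_j}\prod_{j>j_0,\ j\notin A}(1-q_j).$$
In the second product $q_j\le\frac12$, so for a suitable $C_2$,
\begin{equation}\label{pi}
\pi\ge e^{-H-C_2s}\quad\text{on }\Omega .
\end{equation}
Put $b':=b+C_2s$.

\emph{Step 2: locating the active coordinates.} We cut the cube repeatedly. Each box carries a pointer $j>j_0$. Its $j$th side has the form $(0,u]$, and its later sides are full. We start from the whole cube with pointer $j_0+1$.

If $u>q_j$, which happens only when $u=1$ and $q_j\le\frac12$, we propose to cut the $j$th side at $q_j$. Otherwise we propose to cut it at $u/2$. If the lower piece would have measure less than $e^{-b'}$, the box is declared final. If not, we make the cut; the lower piece keeps the pointer $j$ and the upper piece gets $j+1$. The lower piece is never the larger one, so every box has measure at least $e^{-b'}$. The procedure therefore stops after finitely many cuts.

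Let $F$ be a final box with pointer $j$. The set $A_F:=A\cap[1,j)$ is constant on $F$, and for $i\in A_F$ the $i$th side of $F$ has the form $(a,2a]$. The level set of $G$ through any $t\in F$ lies in $F$, so $\mu(F)\ge\pi(t)$. We claim that
\begin{equation}\label{found}
t\in F,\quad\pi(t)\ge e^{-b'}\quad\Longrightarrow\quad A(t)=A_F .
\end{equation}
Suppose instead that $A(t)$ contains some $i\ge j$. If $u\le q_j$, the $j$th side of the level set has length at most $u/2$, so the rejected lower piece has measure $\mu(F)/2\ge\pi(t)$. If $u>q_j$, the $i$th side of $F$ is full, so that piece has measure $q_j\mu(F)\ge q_i\mu(F)\ge\pi(t)$. Both cases contradict the finality of $F$.

\emph{Step 3: refining.} If $k:=|A_F|\ge1$, cut each side with index in $A_F$ into
$$M:=\big\lfloor(e^{b'}\mu(F))^{1/k}\big\rfloor\ge1$$
equal parts, and set $\rho:=\max\{e^{-Rs},1/M\}$ on $F$. If $k=0$, set $\rho:=e^{-Rs}$. In both cases also cut each side with index $j\le j_0$ into $\lceil e^{Rs/\zeta}\rceil$ equal parts. The resulting boxes form $\mathcal B$, and each has measure at least $e^{-b-Cs}$.

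On an interval $I$ with midpoint $u_0$, Hardy's inequality on each half gives
$$\int_I(\varphi-\varphi(u_0))^2du\le4\int_I\dist(u,\partial I)^2\varphi'(u)^2du .$$
On the cell $B=\prod_jI_j$ define
$$w:=4\sup_j\ \dist(t_j,\partial I_j)^2g_j(t_j)^2 .$$
Subadditivity of the variance under product measures and \eqref{grad} give (2).

By \eqref{g1}, the terms of this supremum with $j\le j_0$ are at most $Ce^{-2Rs}$. For $j>j_0$ we have $\dist(t_j,\partial I_j)\le t_j$. So by \eqref{g2} these terms are at most $C$, and at most $Ce^{-2Rs}$ if $j\notin A$. For $j\in A_F$ we have $|I_j|\le t_j/M$, so the term is at most $C/M^2$. On $\Omega\cap\{H\le b\}$, \eqref{pi} and \eqref{found} give $A=A_F$. There we also have $M\ge\frac12(e^{b'}\pi)^{1/N}\ge\frac12e^{(b-H)/N}$ when $N\ge1$. This proves (3).
\end{proof}

\section{The lower bound for general Dirichlet forms}

Disjointly supported test functions share one energy budget, so one of those in Lemma \ref{test} must have small energy.

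\begin{thm}\label{lower}
Assume one of the following.
\begin{enumerate}
\item[(a)] $p=1$, and $\EE$ is a conservative symmetric Dirichlet form on $L^2(\mu)$ with $\FC\subset\D(\EE)$ and $\tr\EE<\infty$.
\item[(b)] $0\le\EE(f,f)\le\mu(W|\nabla f|^2)$ on $\FC$ for some $W\in L^p(\mu)$.
\end{enumerate}
Then for every $\varepsilon\in(0,1)$ and all sufficiently small $r$,
$$\log\beta_\EE(r)\ge\Lambda_p\big((1-\varepsilon)\log\tfrac1r\big).$$
Under \eqref{H}, $\log\beta_\EE(r)\ge(1-o(1))\Phi_p(\log\frac1r)$.
\end{thm}

\begin{proof}
Let $\mathcal T$ be a finite family of smooth nonnegative functions on $\mathbb R^d$, with $|\nabla f|\le L$ and disjoint sets $\{f\ne0\}$. We first show that
\begin{equation}\label{budget}
\sum_{f\in\mathcal T}\EE(f,f)\le CL^2\Big(\sum_{f\in\mathcal T}\mu(f\ne0)\Big)^{1-1/p},
\end{equation}
where $C$ depends only on $\EE$. In case (b) this is H\"older's inequality, since $\nabla f=0$ where $f=0$.

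In case (a), let $P_t$ be the semigroup, and let $\Pi_t$ be the probability measure on $\Delta^2$ with $\Pi_t(f\otimes g)=\mu(fP_tg)$. By the spectral theorem, $\frac1{2t}\int(f(x)-f(y))^2d\Pi_t$ increases to $\EE(f,f)$ as $t\downarrow0$. For given $x,y$, at most two $f\in\mathcal T$ have $f(x)\ne f(y)$. Hence
$$\sum_f(f(x)-f(y))^2\le2L^2\sum_i(x_i-y_i)^2 .$$
Integrating gives $\sum_f\EE(f,f)\le2L^2\tr\EE$, which is \eqref{budget}.

Now fix $\delta\in(0,1)$, let $s$ be large, and let $(k,h)$ be admissible. By Lemma \ref{rate}(1) we may apply Lemma \ref{test}, and we take $\ell=\ell_{k,h}(s)$. Then $m^{1/p}=e^{2\ell-s}$, so
$$\sum_f\EE(f,f)\le Ce^{2\ell+2\delta s}m^{1-1/p}\le Ce^{(1+3\delta)s}\sum_f\mu(f^2).$$
For $r=e^{-(1+4\delta)s}$, some $f\in\mathcal T$ therefore has $\mu(f^2)>0$ and $r\EE(f,f)\le\frac12\mu(f^2)$. By the Cauchy--Schwarz inequality,
$$\beta_\EE(r)\ge\frac{\mu(f^2)}{2\mu(f)^2}\ge\frac1{2\mu(f\ne0)}\ge e^{h+k\ell}.$$
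Take the supremum over $(k,h)$ and choose $\delta$ small. The last assertion follows from Lemma \ref{rate}(4) and (5).
\end{proof}

\section{The best weighted super Poincar\'e inequality for the second type Dirichlet form}

We first check that the weighted forms are Dirichlet forms on $\Delta$. Quasi-regularity and capacity are meant in the sense of \cite{MR}, for the $\ell^1$-topology.

\begin{lem}\label{clos}
Let $1\le W\in L^1(\mu)$ and $\gamma_i\ge1$. The forms $\EE_1^W$, $\EE_2^W$ and $\widetilde\EE$ are closable, and their closures are conservative Dirichlet forms. The first two are quasi-regular and have trace at most $\mu(W)$. The third is quasi-regular if $\sum_i\gamma_i\alpha_i<\infty$.
\end{lem}

\begin{proof}
Each of these forms $\EE$ dominates $\EE_1^1$, which is closable by \cite{FMW}. Let $f_n\to0$ in $L^2(\mu)$ be $\EE$-Cauchy. Then $\mu(Q_1(f_n))\to0$, so $\sum_ix_i(\partial_if_{n_k})^2\to0$ almost everywhere along a subsequence. Fatou's lemma gives $\EE(f_n,f_n)\le\liminf_k\EE(f_n-f_{n_k},f_n-f_{n_k})$, which tends to $0$. The Markov property follows from the chain rule. Conservativeness and the trace bound are immediate.

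Let $T_n:=\sum_{i>n}x_i$. The energy of $\sum_{n<i\le n'}x_i$ is at most $\mu(WT_n)$ for the first two forms, and at most $C\sum_{i>n}\gamma_i\alpha_i$ for the third. Hence $T_n\in\D(\EE)$, and $\mu(T_{n_k}^2)+\EE(T_{n_k},T_{n_k})\le8^{-k}$ along a subsequence. The sets $\bigcap_{k>m}\{T_{n_k}\le2^{-k}\}$ are $\ell^1$-compact, and their complements have capacity at most $2^{-m}$. The remaining conditions for quasi-regularity hold because $\FC$ consists of continuous functions and the coordinates separate points.
\end{proof}

\begin{thm}\label{upper}
There is a weight $1\le W\in L^p(\mu)$ such that, for every $\varepsilon\in(0,1)$ and all sufficiently small $r$,
$$\Lambda_p\big((1-\varepsilon)\log\tfrac1r\big)\le\log\beta_{\EE_2^W}(r)\le\Lambda_p\big((1+\varepsilon)\log\tfrac1r\big).$$
Under \eqref{H}, $\log\beta_{\EE_2^W}(r)\sim\Phi_p(\log\frac1r)$.
\end{thm}

\begin{proof}
By Theorem \ref{lower} and Lemma \ref{rate}, only the upper bound needs proof. For large $s$, apply Proposition \ref{part} with $R=p$ and $b=\Lambda_p(s)$, and call the resulting weight $w_s$. Summing over the cells gives
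\begin{equation}\label{one}
\mu(f^2)\le\mu(w_sQ_2(f))+e^{\Lambda_p(s)+Cs}\mu(|f|)^2 .
\end{equation}
We claim that
\begin{equation}\label{small}
\|w_s\|_p\le e^{-s+o(s)} .
\end{equation}
On $\{N\ge1\}$ put $D:=(b-H)^+/N$. By Proposition \ref{part},
$$w_s\le C\big(e^{-s}+1_{\Omega^c}+1_{\{N\ge1\}}e^{-2D}\big).$$
For integers $k,n\ge1$ we have $\ell_{k,b-kn}(s)\le n$. Otherwise $(k,b-kn)$ would be admissible and would give $\Lambda_p(s)>b$. Consequently
$$\mu(N=k,\ D\le n)\le(Cs)^k\sigma_k(b-kn)\le C^ke^{p(2n-s)} .$$
For fixed $\delta\in(0,1)$, Lemma \ref{rate}(1) gives $\mu(N>\delta s)\le e^{-ps}$ for large $s$. Thus
$$\mu\big(1_{\{N\ge1\}}e^{-2pD}\big)\le2e^{-ps}+\sum_{1\le k\le\delta s}\sum_{n=1}^{\lceil s\rceil}e^{-2p(n-1)}C^ke^{p(2n-s)}\le s^2C^{1+\delta s}e^{-ps}.$$
Here $C$ does not depend on $\delta$, so \eqref{small} follows.

Choose $n_0$ large and define
$$W:=1+\sum_{n\ge n_0}\frac{w_n}{n^2\|w_n\|_p}\in L^p(\mu).$$
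Given $r$, let $n:=\lceil(1+\frac\varepsilon3)\log\frac1r\rceil$. For small $r$, \eqref{small} gives $n^2\|w_n\|_p\le r$, and hence $w_n\le rW$. By \eqref{one} and Lemma \ref{rate}(3),
\[\log\beta_{\EE_2^W}(r)\le\Lambda_p(n)+Cn\le\Lambda_p\big((1+\tfrac\varepsilon3)n\big)\le\Lambda_p\big((1+\varepsilon)\log\tfrac1r\big).\qedhere\]
\end{proof}

With $p=1$, Theorems \ref{lower} and \ref{upper} and Example \ref{exa}(a) give the formula in the abstract. For the slowly decaying parameters of Example \ref{exa}(b), the optimum is instead $\log\beta(r)=r^{-p/a+o(1)}$.

\begin{cor}
Assume \eqref{H}. The semigroup of every form as in Theorem \ref{lower}(a) satisfies
$$\log\|P_t\|_{L^1\to L^\infty}\ge(1-o(1))\,\Phi_1(\log\tfrac1t),\qquad t\downarrow0 .$$
For the form of Theorem \ref{upper} with $p=1$, $\log\|P_t\|_{L^1\to L^\infty}\sim\Phi_1(\log\frac1t)$.
\end{cor}

\begin{proof}
The lower bound follows from $\mu(f^2)\le t\EE(f,f)+\mu(fP_tf)$. For the upper bound, let $f\in L^2(\mu)$ with $\mu(|f|)=1$. Put $y(t):=\log\mu((P_tf)^2)$ and $b_n:=\log(2\beta_{\EE_2^W}(e^{-n}))$, so that $b_n\sim\Phi_1(n)\le n^2$. While $y\ge b_n$, the super Poincar\'e inequality gives $y'\le-e^n$. Hence $y(t)\le b_n$ once $t\ge\sum_{j\ge n}e^{-j}b_{j+1}$, and this sum is $O(n^2e^{-n})$. Conclude with $\|P_{2t}\|_{L^1\to L^\infty}\le\|P_t\|_{L^1\to L^2}^2$ and Lemma \ref{rate}(4).
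\end{proof}

The error $r^{o(1)}$ leaves borderline cases of the log-Sobolev inequality undecided, so we settle them directly. The factor $\log(1/\alpha_i)$ below is familiar from Miclo's study \cite{M} of Gamma laws with small parameter.

\begin{prp}
There is $1\le W\in L^p(\mu)$ with $\Ent_\mu(f^2)\le\EE_2^W(f,f)$ on $\FC$ if and only if $\sum_i\alpha_i|\log\alpha_i|^p<\infty$. If the series diverges, no form as in Theorem \ref{lower} satisfies a log-Sobolev inequality.
\end{prp}

\begin{proof}
Let $f_i:=\psi(2-2x_i)$. These functions vanish off the disjoint sets $\{x_i>\frac12\}$, and $\mu(f_i^2)\asymp\mu(x_i>\frac12)\asymp\alpha_i$. By Jensen's inequality, $\Ent_\mu(f^2)\ge\mu(f^2)\log(1/\mu(f\ne0))$. So a log-Sobolev inequality forces $\EE(f_i,f_i)\ge c\alpha_i|\log\alpha_i|$ for large $i$. In case (a), $\EE(f_i,f_i)\le36\,\EE(x_i,x_i)$. In case (b), H\"older's inequality gives $\alpha_i|\log\alpha_i|^p\le C\mu(W^p1_{\{x_i>1/2\}})$. In both cases the series converges.

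Conversely, transport the Gaussian log-Sobolev inequality \cite{G} to the cube by the Gaussian distribution function. With $\bar t_j:=t_j\wedge(1-t_j)$ this gives
$$\Ent_\mu(f^2)\le C\mu\Big(\sum_j\bar t_j^{\,2}\log(e/\bar t_j)(\partial_{t_j}f)^2\Big).$$
By \eqref{grad} we may take $W:=1+C\sup_j\bar t_j^{\,2}\log(e/\bar t_j)g_j(t_j)^2$. The terms with $j\le j_0$ are bounded by \eqref{g1}. By \eqref{g2}, each other term is at most $C\log(e/t_j)e^{-t_j/(K\alpha_j)}$, whose $p$th moment is at most $C\alpha_j|\log\alpha_j|^p$. So $W\in L^p(\mu)$ when the series converges.
\end{proof}

\section{The best weighted super Poincar\'e inequality for the first type Dirichlet form}

The first type degenerates at $x_\infty=0$. Under the trace normalization this costs nothing, because $\EE_1^{W/x_\infty}$ dominates $\EE_2^W$ and has trace at most $\mu(W)$. If the weight itself must lie in $L^p(\mu)$, the degeneracy has a cost exactly when $\alpha_\infty<p$.

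\begin{thm}
Assume \eqref{H} and put $\tau:=\min\{1,\alpha_\infty/p\}$. For every $0\le W\in L^p(\mu)$,
$$\liminf_{r\downarrow0}\frac{\log\beta_{\EE_1^W}(r)}{\Phi_p(\log\frac1r)}\ge\frac2{1+\tau}.$$
For some $1\le W\in L^p(\mu)$ the quotient converges to $2/(1+\tau)$.
\end{thm}

\begin{proof}
Inequalities with integrable weights extend from $\FC$ to $C^1$ functions of $(x_\infty,x_1,\dots,x_d)$. Indeed, replace $x_\infty$ by $S_n$ and let $n\to\infty$; then the function, $Q_1$ and $Q_2$ converge boundedly and pointwise. We use this freely.

Put $u:=x_\infty$ and $y_i:=x_{i+1}/(1-u)$. Then $u$ and $y$ are independent. The law $\nu$ of $u$ is Beta$(\alpha_\infty,\theta-\alpha_\infty)$. The law $\mu'$ of $y$ is the Dirichlet distribution with parameters $\alpha_2,\alpha_3,\dots$, and with $\alpha_1$ in place of $\alpha_\infty$. Primes refer to $\mu'$; by Lemma \ref{rate}(4), $\Phi_p'\sim\Phi_p$.

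Write $f(x)=F(u,y)$. Splitting the second moment of $(\partial_if)$ under the probability vector $x/(1-u)$ into squared mean and variance gives
\begin{equation}\label{skew}
Q_1(f)=u(1-u)(\partial_uF)^2+\frac u{1-u}\,Q_2(F(u,\cdot)).
\end{equation}

\emph{Lower bound.} If $\tau=1$, use Theorem \ref{lower}. Otherwise $\alpha_\infty=\tau p$. Let $k$ be a maximizer for $\Phi'_p(s)$. Apply Lemma \ref{test} to $\mu'$, with $\ell=2\ell'_k(s)/(1+\tau)$ and with the constant $h=h_0$ from the proof of Lemma \ref{rate}(5). Then $m^{1/p}=e^{(1+\tau)\ell-s}$.

Let $z:=\frac12e^{-\ell}$ and consider the functions $F:=\psi(u/z)f(y)$, $f\in\mathcal T$. By \eqref{skew}, $Q_1(F)\le Ce^{\ell+2\delta s}$. Both $\nu(u\le z/2)$ and $\nu(u\le z)$ are comparable to $z^{\tau p}$. So H\"older's inequality gives
$$\frac{\sum_F\EE_1^W(F,F)}{\sum_F\mu(F^2)}\le Ce^{\ell+3\delta s}(mz^{\tau p})^{-1/p}\le Ce^{(1+3\delta)s}.$$
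As in Theorem \ref{lower}, it follows that
$$\log\beta_{\EE_1^W}(e^{-(1+4\delta)s})\ge h_0+k\ell=h_0+\frac2{1+\tau}\Phi'_p(s).$$
Since $\delta$ is arbitrary, Lemma \ref{rate}(4) gives the claim.

\emph{Upper bound.} Apply Proposition \ref{part} to $\mu'$ with $R=2p$ and $b=\frac2{1+\tau}\Phi'_p(s)+C_3s$. By \eqref{label} we can choose $C_3$ so that $\Omega':=\Omega\cap\{H\le C_3s\}$ has $\mu'(\Omega')\ge1-2e^{-2ps}$. Put $z:=\frac12\max\{\rho,e^{-s}\}$, which is constant on each cell. On $\Omega'$,
$$w\le Cz^2,\qquad z^{(1+\tau)p}\le Ce^{-ps}+C1_{\{N\ge1\}}e^{-2p\Phi'_p(s)/N}.$$
The definition of $\Phi_p'$ gives $s^k\sigma'_ke^{-2p\Phi'_p(s)/k}\le e^{-ps}$ for all $k\ge1$. Sum over $k\le\delta s$, and use Lemma \ref{rate}(1) for the remaining $k$. Since $\delta$ is arbitrary,
\begin{equation}\label{zz}
\mu'\big(z^{(1+\tau)p}1_{\Omega'}\big)\le e^{-ps+o(s)} .
\end{equation}

We need two inequalities for $\varphi\in C^1([0,1])$:
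\begin{align}
\nu(\varphi^2)&\le C\nu\big(\varphi^21_{[z/2,1]}\big)+Cz\,\nu\big(u\varphi'^21_{[0,z]}\big),\label{hardy}\\
\nu(\varphi^2)&\le e^{-s}\nu\big(u(1-u)\varphi'^2\big)+e^{Cs}\nu(|\varphi|)^2 .\label{fw}
\end{align}
For the first, apply Hardy's inequality $\int_0^z\chi^2u^{\alpha_\infty-1}du\le4\alpha_\infty^{-2}\int_0^z\chi'^2u^{\alpha_\infty+1}du$ to $\chi=\psi(u/z)\varphi$, which vanishes at $z$. The second is the super Poincar\'e inequality with polynomial rate for a Beta law \cite[Theorem 2.2]{FW14}.

Fix a cell $B$. Apply \eqref{hardy} to $F(\cdot,y)$ for each $y\in B$. Next apply Proposition \ref{part}(2) to $F(u,\cdot)$ for each $u\ge z/2$. Finally apply \eqref{fw} to $\varphi(u)=\mu'(B)^{-1}\int_BF(u,\cdot)\,d\mu'$, and bound $\varphi'^2$ by Jensen's inequality. Using \eqref{skew} and summing over the cells, we get
$$\mu(f^2)\le\mu(\widetilde w_sQ_1(f))+e^{b+Cs}\mu(|f|)^2,\qquad
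\widetilde w_s:=C\Big(e^{-s}+z1_{\{u\le z\}}+\frac wu1_{\{u\ge z/2\}}\Big).$$
We have $\nu(u\le z)\le Cz^{\tau p}$ and $\nu(u^{-p}1_{\{u\ge z/2\}})\le Csz^{(\tau-1)p}$. Also $\widetilde w_s\le Ce^s$ everywhere. Hence, by \eqref{zz},
$$\mu(\widetilde w_s^{\,p})\le Ce^{-ps}+Cs\,\mu'\big(z^{(1+\tau)p}1_{\Omega'}\big)+Ce^{ps}e^{-2ps}\le e^{-ps+o(s)} .$$
Take $W:=1+\sum_{n\ge n_0}\widetilde w_n/(n^2\|\widetilde w_n\|_p)$ and finish as in Theorem \ref{upper}, using Lemma \ref{rate}(2) and (4).
\end{proof}

We end with the constant weights of \cite{Z}. The next result justifies the trace normalization and shows how far these weights stay from the optimum.

\begin{prp}
Let $\gamma_i\ge1$. The closure of \eqref{zh} is quasi-regular on $(\Delta,|\cdot|_1)$ if and only if
$$\tr\widetilde\EE=\frac{\alpha_\infty}{\theta(\theta+1)}\sum_i\gamma_i\alpha_i<\infty .$$
In that case there is a constant $C$ such that $\log\beta_{\widetilde\EE}(r)\ge\#\{i:\alpha_i\ge Cr\}$ for all small $r$.
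\end{prp}

\begin{proof}
Sufficiency is in Lemma \ref{clos}. Suppose the closure is quasi-regular. Every $\ell^1$-compact set is disjoint from $U_n:=\bigcup_{i>n}\{x_i>\frac34\}$ for large $n$, so the capacity of $U_n$ tends to $0$. For a large $n$ there is thus $\varphi\in\D(\widetilde\EE)$ with $\varphi\ge1$ on $U_n$ and $\mu(\varphi^2)<\mu(x_\infty\ge\frac78)$. Then $g:=(1-\varphi)^+\in\D(\widetilde\EE)$ vanishes on $U_n$, while $\mu(g^21_{\{x_\infty\ge7/8\}})>0$.

We may assume $\alpha_i\le\frac12$ for $i>n$. Given the coordinates other than $x_i$, the variable $v:=x_i/(x_i+x_\infty)$ has the Beta$(\alpha_i,\alpha_\infty)$ law, and $x_\infty x_i(\partial_if)^2=v(1-v)(\partial_vf)^2$. The density of $v$ is at least $c\alpha_iv^{-1/2}$ on $(0,\frac{15}{16}]$. When $x_i+x_\infty\ge\frac78$, compare $f$ at $v\le\frac18$ with its average over $v\in[\frac78,\frac{15}{16}]$, where $x_i>\frac34$. The Cauchy--Schwarz inequality gives
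$$\alpha_i\,\mu\big(f^21_{\{x_\infty\ge7/8\}}\big)\le C\mu\big(x_\infty x_i(\partial_if)^2\big)+C\mu\big(f^21_{\{x_i>3/4\}}\big),\qquad f\in\FC .$$
Multiply by $\gamma_i$, sum over $n<i\le n'$, and let $f\to g$ in the form norm. This yields
$$\mu\big(g^21_{\{x_\infty\ge7/8\}}\big)\sum_{n<i\le n'}\gamma_i\alpha_i\le C\widetilde\EE(g,g),$$
so the trace is finite.

For the rate take $f=x_1\cdots x_k$. The moment formula for $\mu$ gives
$$\frac{\widetilde\EE(f,f)}{\mu(f^2)}=\sum_{i\le k}\frac{\alpha_\infty\gamma_i}{1+\alpha_i}\le\frac{C'}{\alpha_k},\qquad
\frac{\mu(f^2)}{\mu(f)^2}\ge\frac{\Gamma(\theta+k)^2}{\Gamma(\theta)\Gamma(\theta+2k)\,\alpha_1\cdots\alpha_k}\ge\frac{c^k}{\alpha_1\cdots\alpha_k},$$
where $C':=\alpha_\infty\sum_i\gamma_i\alpha_i$. Since $\alpha_i\to0$, the last quotient exceeds $2e^k$ for large $k$. Hence $\beta_{\widetilde\EE}(r)\ge e^k$ whenever $k$ is large and $\alpha_k\ge2C'r$.
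\end{proof}

\end{document}
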